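# The computational price of unmatchable nodes in graph matching

Claude

*Autonomous unpublished manuscript*

## Abstract

When two networks share only a core of their vertices, the core can often be matched in principle even if it is a vanishing fraction of each network. We study the cost of finding that matching in sparse random graphs of polynomial degree, and show that it is governed by one explicit exponent $\tau$. For two $n$-vertex graphs of density $n^{-\gamma}$ whose cores have $n^{\alpha}$ vertices and constant correlation, $\tau=2\gamma(1-\alpha)/(2-\alpha-\gamma)$. Without seeds, we identify and match the core exactly in time $\exp(n^{\tau+\epsilon})$. The algorithm allows arbitrary unknown edge probabilities below the nominal density, an arbitrary unknown correlation matrix, and adversarial edge deletions, provided that each core vertex keeps enough common neighbors. For evenly correlated cores, $n^{\tau+\epsilon}$ seeds reduce the running time to $O(n^3)$. We prove matching lower bounds against low-degree polynomials. Degree $n^{\tau-\epsilon}$ does not suffice to detect a homogeneous core, even when its two copies are identical. For noisy cores, the same degree together with $n^{\tau-\epsilon}$ seeds gives asymptotically no improvement on the trivial estimate of the matching.

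## 1 Introduction and Background

Graph matching asks for a correspondence between the vertices of two graphs under which many edges agree. For correlated Erdős–Rényi graphs in which every vertex has a partner, the statistical limits are well understood [Wu et al., 2022, Ding and Du, 2023], and efficient algorithms are available [Mao et al., 2023]. When degrees are polynomial, any constant correlation permits matching in polynomial time [Ding and Li, 2023].

Real networks seldom have the same vertices. Lyzinski and Sussman [2017] studied a heterogeneous model in which a matchable *core* is surrounded by *junk* vertices without partners. They gave conditions under which an exact minimizer of the graph matching objective aligns the core. Their experiments relied on seeds, that is, matched pairs known in advance. They asked for the informational and computational limits of the problem, in analogy with planted clique and planted partition.

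The informational question has since been largely answered. Huang et al. [2024] found the optimal rates for a homogeneous core; in our regime they show that a logarithmic number of common neighbors per core vertex suffices. See also Huang and Yang [2026] and Shiu et al. [2026]. Huang et al. [2024] leave both algorithms and hardness open.

On the computational side, percolation methods grow a matching from seeds [Yartseva and Grossglauser, 2013, Kazemi et al., 2015], and very few seeds are needed when there is no junk and the correlation is constant [Mossel and Xu, 2020]. Bogdanov et al. [2024] proved hardness at polylogarithmic degree for a dense core with junk in one graph. Without junk, Ding et al. [2023] proved hardness at degree $O(1/\varrho)$ for correlation $\varrho$, with a stronger result for very sparse graphs.

Here we identify a critical size $n^\tau$ for sparse core matching. It bounds the logarithm of the running time without seeds, uniformly over heterogeneous models (Section 2). It bounds the number of seeds needed for polynomial time (Section 3). Neither bound can be improved by low-degree polynomials (Section 4). In particular, polynomially more junk than core creates a barrier at polynomial degree even in the absence of noise.

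**Notation:** A *matching* is a set of pairs in $V_1\times V_2$ with distinct first coordinates and distinct second coordinates. We also view it as a partial injection, acting on vertices and on edges. For variables indexed by edges, $x^F=\prod_{f\in F}x_f$. We write $F[X]$ for the edges of $F$ inside $X$, and $(m)_v$ for the falling factorial. The letter $C$ denotes a constant that may change between lines, and w.h.p. means with probability $1-o(1)$.

### 1.1 The core–junk model

**Definition 1.** Let $A$ and $B$ be random graphs on $S\sqcup V_1$ and $S\sqcup V_2$, where $|V_i|=n_i$, with edge probability matrices $\Lambda_1$ and $\Lambda_2$. Let $\pi\subset V_1\times V_2$ be an unknown matching, whose domain $K$ is the *core*. The $t=|S|$ *seeds* are known, and $\pi$ acts on them as the identity. For each vertex pair $f\subset K\cup S$, the indicators $A_f$ and $B_{\pi f}$ form a *block* with correlation $R_f$. Every other edge indicator is a block by itself, and distinct blocks are independent. We write $q_f=\mathbb P(A_f=B_{\pi f}=1)$.

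The model is *homogeneous* if $\Lambda_i\equiv p_i$ and $q_f\equiv q$.

**Definition 2.** A pair in $V_1\times V_2$ is *true* if it lies in $\pi$, and *false* otherwise. Pairs $(u,v)$ and $(u',v')$ are *linked* if $A_{uu'}=B_{vv'}=1$. A seed $s$ is treated as the pair $(s,s)$.

### 1.2 The critical size

Our parameters are the orders $n_1\le n_2=n$, a core size $k\le n_1$, densities $p_1,p_2$, and a joint density $q\le\min(p_1,p_2)$. Each has the form $n^{c+o(1)}$ for its own constant $c$, and the algorithms are given these parameters. Put
$$N=n_1n_2,\qquad Q=p_1p_2,\qquad d=kq,\qquad \theta=k^2/N.$$
We assume throughout that
$$d=n^{\Omega(1)}\qquad\text{and}\qquad q/Q=n^{\Omega(1)}.\tag{1}$$
Then $p_i\le Q/q\to0$, and the correlation $\varrho$ in the homogeneous model satisfies $\varrho^2\sim q^2/Q$. Define
$$\lambda=\lim\frac{\log(N/k)}{\log(q/Q)},\qquad \tau=\lim\log_n\!\big(k\,d^{-\lambda/(\lambda-1)}\big).\tag{2}$$
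Since $(N/k)/(q/Q)=NQ/d\ge d$, we have $\lambda>1$.

Let $\psi(x)=(k/x)(xq)^\lambda=d(xq)^{\lambda-1}$. The definitions give, up to factors $n^{o(1)}$,
$$\psi(x)=\frac Nx(xQ)^\lambda=\theta\varrho^2(x\varrho^2)^{\lambda-1}=\Big(\frac{x}{n^\tau}\Big)^{\lambda-1}.\tag{3}$$
Taking $x=1$ shows that $\tau\ge0$, with equality exactly when $\theta\varrho^2=n^{o(1)}$. Also $n^\tau q=n^{-\Omega(1)}$, so $n^\tau=o(k)$.

Informally, $n^\tau$ is the size at which the densest sets of true pairs become denser than any set of pairs linked by chance. If $n_1=n_2=n$, $k=n^\alpha$ and $p_1=p_2=n^{-\gamma}$, with $0<\gamma<\alpha\le1$ and constant $\varrho\in(0,1]$, then
$$\lambda=\frac{2-\alpha}{\gamma},\qquad \tau=\frac{2\gamma(1-\alpha)}{2-\alpha-\gamma}.$$

## 2 Core matching without seeds

Our first theorem places no structural assumption on the correlation matrix $R$.

**Theorem 3.** *Fix $\epsilon>0$. Suppose that $t=0$, $|\pi|\le2k$, and $\Lambda_i\le p_i$ entrywise. Algorithm 1 runs in time $O(\exp(n^{\tau+\epsilon}))$. W.h.p., the following hold simultaneously for every input $(A',B')$ obtained by deleting edges from $(A,B)$.*

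*i. The output is a subset of $\pi$.*

*ii. If every true pair is linked in $(A',B')$ to at least $d/2$ true pairs, the output equals $\pi$.*

By the Chernoff bound, part ii applies w.h.p. to $(A,B)$ whenever $\sum_{u'\in K\setminus\{u\}}q_{uu'}\ge d$ for every core vertex $u$. Subject to this, the correlation may be concentrated on communities, on hubs, or on any other pattern. The junk may be polynomially denser than the core. Since the output contains no junk, the theorem also solves the core identification problem raised by Lyzinski and Sussman [2017] in this regime.

We may assume that $\epsilon$ is small. Set $T=n^{\tau+\epsilon/2}$, so that $Tq=n^{-\Omega(1)}$. By (1) and (3), we can fix $\lambda_1>\lambda$ with
$$\frac NT(TQ)^{\lambda_1}=n^{-\Omega(1)},\qquad \frac kT(Tq)^{\lambda_1}=n^{\Omega(1)}.\tag{4}$$
Indeed, the two exponents are equal and positive at $\lambda_1=\lambda$, and the first decreases strictly faster.

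A *witness* is a nonempty matching $\mu$ with $|\mu|\le T$ that spans at least $\lambda_1|\mu|$ links. It is *minimal* if no proper subset is a witness. For any set $\mathcal L$ of pairs, let $\deg_{\mathcal L}(z)$ be the largest size of a matching in $\mathcal L$ all of whose pairs are linked to $z$. Finally, put $h=\sqrt{d\max(1,kQ)}$. Each of $h$, $h/(kQ)$ and $d/h$ is $n^{\Omega(1)}$.

> **Algorithm 1** Matching the core without seeds
>
> Start with $\hat\pi=\emptyset$. Call a pair *free* if neither of its vertices is used by $\hat\pi$.
>
> 1. While some free pair $z$ has $\deg_{\hat\pi}(z)\ge h$, add it to $\hat\pi$.
> 2. Greedily choose a maximal family of minimal witnesses made of free pairs, no two of which share a pair. Let $\mathcal L$ be their union.
> 3. Repeat $\lceil\log_2N\rceil+1$ times: replace $\mathcal L$ by a matching of maximum total weight $\sum_z\deg_{\mathcal L}(z)$, using only free pairs with $\deg_{\mathcal L}(z)\ge h$.
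> 4. If $\mathcal L=\emptyset$, output $\hat\pi$. Otherwise add $\mathcal L$ to $\hat\pi$ and return to Step 1.

True witnesses exist for a deterministic reason, which is why $R$ can be arbitrary.

**Proposition 4** ([Janzer et al., 2024]). *For every real $s>2$ there are constants $C$ and $x_0$ with the following property. If $x_0\le x\le m^{(s-2)/s}$, then every $m$-vertex graph of average degree at least $x$ has a nonempty subgraph of average degree at least $s$ on at most $mx^{-s/(s-2)}(\log x)^C$ vertices.*

A witness can contain false pairs. The next two lemmas show that a minimal witness is partly correct, and that Step 3 removes the errors. Both are under the hypotheses of Theorem 3.

**Lemma 5.** *There is a constant $\eta\in(0,1)$ such that w.h.p., for every input $(A',B')$, every minimal witness $\mu$ contains at least $\eta|\mu|$ true pairs.*

**Lemma 6.** *W.h.p., for every input $(A',B')$, every set $\mathcal L$ containing $j\le2k/\eta$ false pairs, and every matching $\nu$ of false pairs,*
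$$\sum_{z\in\nu}\deg_{\mathcal L}(z)\le\frac h4\,(2|\nu|+j).$$

The proofs are in Appendix A.1. Small common subgraphs were used for matching by Barak et al. [2019], and density or minimum degree as a certificate of correctness by Cullina et al. [2019] and Ding and Du [2023].

## 3 Core matching with seeds

When the correlation is spread evenly, seeds can replace the exhaustive search.

**Theorem 7.** *Fix $\epsilon>0$. Suppose that $\Lambda_i\le p_i$ entrywise, $|\pi|=kn^{o(1)}$, and $q_f=qn^{o(1)}$ uniformly over $f\subset K\cup S$. If $t\ge n^{\tau+\epsilon}$, then Algorithm 2 uses $O(n^3)$ operations and outputs $\pi$ w.h.p.*

Choose a rational $r>\lambda-1$ so close to $\lambda-1$ that $q^{-1}d^{-1/r}\le n^{\tau+\epsilon/2}$. Choose a positive integer $L$ with $rL\in\mathbb Z$, and set
$$r_i=\lfloor ri\rfloor-\lfloor r(i-1)\rfloor,\qquad \zeta=\min\{1/L,\ (r+1-\lambda)L\}.$$
For a small enough constant $\delta>0$, we can discard seeds so that, for some constant $c>0$,
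$$d(tq)^r\sim n^\delta,\qquad t=n^{\Omega(1)},\qquad tq=n^{-\Omega(1)},\qquad n^{\delta L}(Q/q)^\zeta\le n^{-c}.\tag{5}$$
Let $M=2+\lceil6/c\rceil$.

> **Algorithm 2** Matching the core with seeds
>
> 1. Give each vertex of $V_1$ and $V_2$ an independent uniform color $(a,i)\in[M]\times[L]$. Call $a$ its *branch*.
> 2. For each $a$ and for $i=L,\dots,1$, let $X_{a,i}$ be the set of pairs whose vertices both have color $(a,i)$, which are linked to at least $r_i$ seeds, and which, if $i<L$, are linked to a member of $X_{a,i+1}$.
> 3. Output each pair $(u,v)$ that is linked to a member of $X_{a,1}$ for every $a$ other than the branches of $u$ and $v$.

The algorithm looks for caterpillars whose feet are seeds. Using caterpillars to realize a fractional density is an idea of Bhaskara et al. [2010], and the coloring is that of Alon et al. [1995]. Theorem 7 is proved in Appendix A.2.

**Remark 8.** Bootstrap percolation in $G(k,q)$ with integer threshold $b$ needs about $(kq^b)^{-1/(b-1)}$ seeds [Janson et al., 2012]. This underlies the algorithm of Yartseva and Grossglauser [2013]. Our $n^\tau$ is the same expression at the real threshold $b=\lambda$.

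For $\alpha=3/4$ and $\gamma=1/2$ we have $\lambda=5/2$. Threshold 2 admits more false pairs than true ones in expectation, and threshold 3 needs $n^{3/8}$ seeds to spread through the core. Algorithm 2 needs $n^{1/3+\epsilon}$.

## 4 Limits of low-degree polynomials

We now show that the homogeneous model is hard below the critical size, for polynomials in the entries of $(A,B)$. Degree $D$ is commonly used as a proxy for running time $\exp(D)$, up to logarithmic factors in the exponent [Hopkins, 2018].

Write $\mathbb E_\pi$ for expectation in the homogeneous model with matching $\pi$, and $\mathbb E_0$ for the case $\pi=\emptyset$. Unsubscripted expectations also average over $\pi$. The same conventions apply to the standard deviation $\mathrm{sd}$.

**Theorem 9.** *Consider the homogeneous model with $t=0$ and $\pi$ uniform among matchings of size $k$. Fix $\epsilon>0$ and let $1\le D\le n^{\tau-\epsilon}$. Every polynomial $g$ of degree at most $D$ satisfies*
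$$|\mathbb Eg-\mathbb E_0g|\le n^{-\Omega(1)}\big(\mathrm{sd}(g)+\mathrm{sd}_0(g)\big).$$

This includes identical cores ($q=p_1=p_2$) and junk in only one graph ($k=n_1$). Algorithm 1 solves this testing problem, since its output is w.h.p. empty when $\pi=\emptyset$. Thus, as measured by polynomial degree, the homogeneous core is already a worst case for Theorem 3.

The main difficulty is that rare dense subgraphs of the core dominate the usual second moment. We condition them away, as do Ding et al. [2023] and Dhawan et al. [2025] in other settings. We then avoid computing the conditioned moments by bounding the *rank* of the conditioned operator.

For estimation we use the framework of Schramm and Wein [2022]. Let $\Pi\in\{0,1\}^{V_1\times V_2}$ be the indicator matrix of $\pi$.

**Theorem 10.** *Consider the homogeneous model with $k\le n_1/2$ and $q\le(1-c)\min(p_1,p_2)$ for a constant $c>0$. Let each vertex of $V_1$ belong to $K$ independently with probability $k/n_1$, and let $\pi$ be a uniform injection of $K$ into $V_2$. Fix $\epsilon>0$ and suppose that $t\le n^{\tau-\epsilon}$ and $1\le D\le n^{\tau-\epsilon}$. For large $n$, every matrix $G$ of polynomials of degree at most $D$ satisfies*
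$$\mathbb E\|G-\Pi\|_F^2\ \ge\ k-n^\tau=(1-o(1))\,\mathbb E\|\Pi\|_F^2.$$

Following the duality method of Sohn and Wein [2025], we construct a random matrix of small norm that has the same low-degree correlations as $\Pi$. Our construction splits each term of the likelihood ratio into a heavy part, which stays in the core, and a light part, which is moved into the junk. For planted dense subgraphs, Fu and Sohn [2026] handle rare events in estimation by a conditioning argument. The two theorems are proved in Appendices A.3 and A.4.

**Remark 11.** Theorem 10 needs some noise. For identical cores, the evidence for the seed threshold comes from Theorem 9 and the following reduction.

Given a polynomial-time algorithm that recovers $\pi$ from $t\le n^{\tau-\epsilon}$ seeds, run it from every possible seed set. Accept if some output is a nonempty matching of at most $2k$ pairs, each linked to at least $d/2$ others. This test accepts w.h.p. when a core is present. By Lemma 6 with $\mathcal L=\nu$, it rejects w.h.p. when $\pi=\emptyset$. Its running time is $N^{t+O(1)}$.

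## 5 Discussion

In the regime (1), the amount of junk has little bearing on whether the core is matchable, but it changes the cost of matching at the level of the exponent. The same $\tau$ describes the running time without seeds and the number of seeds for polynomial time. In this sense, guessing seeds is an optimal strategy for a homogeneous core. Theorem 3 shows that no other correlation pattern with at least the same common degrees is more expensive.

Our lower bounds concern polynomials. They are evidence of hardness for general algorithms and not a proof of it, and the low-degree heuristic has counterexamples in other settings [Buhai et al., 2025]. A reduction from a standard planted problem that reaches $\tau$ would be valuable. We have also not treated dense graphs or subpolynomial common degrees, where (1) fails. Finally, particular matrices $R$ may be easier than the worst case, and finding the exponent for each $R$ remains open.

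## A Proofs

Throughout, $n$ is large. We repeatedly use
$$\frac1{x!}\le\frac{\mathrm e^v}{v^x}\qquad\text{and hence}\qquad\binom{vT}{x}\le\mathrm e^vT^x.\tag{6}$$

### A.1 Proof of Theorem 3

*Proof of Lemma 5.* Let $\mu$ be a minimal witness with $v$ pairs, $v_1$ of them true. Choose exactly $e=\lceil\lambda_1v\rceil$ of its links, and view them as a graph $F$ on the domain $X$ of $\mu$. Put $\beta=e/v\in[\lambda_1,\lambda_1+1]$. Minimality gives
$$|F[Y]|\le\beta|Y|\qquad\text{for all }Y\subset X.\tag{7}$$
These links are also present in $(A,B)$. It therefore suffices to bound the expected number of configurations $(\mu,F)$ in $(A,B)$ that satisfy (7) and $v_1<\eta v$. We use a decomposition into orbits, as in Wu et al. [2022] and Huang et al. [2024].

Define a partial injection $\sigma$ of $X$ by setting $\sigma u=u'$ when $\mu u=\pi u'$. Its fixed points are the $v_1$ true pairs. Let $j$ be the size of its domain. Let $m$ be the number of $f\in F$ for which $\sigma f$ is defined and lies in $F$. By (7), $x:=m/\beta\le j$.

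The configuration requires $2e$ edges to be present. Exactly $m$ blocks contain two of these edges, and each such block has both present with probability at most $\min(p_1,p_2)\le\sqrt Q$. So the configuration is present with probability at most $Q^{e-m/2}$.

*Counting $\mu$.* The map $\sigma$ splits $X$ into $v-j$ paths and some number $c$ of cycles. A path with $\ell$ vertices, together with its images under $\mu$, can be chosen in at most $N|\pi|^{\ell-1}$ ways. A cycle can be chosen in at most $|\pi|^\ell$ ways. Since $|\pi|\le\sqrt N$, the number of choices of $\mu$ is at most
$$\frac{2^vN^{v-j}|\pi|^j}{(v-j)!\,c!}\le C^vN^{v-j/2}v^{j-v-c}.$$

*Counting $F$.* Similarly, $\sigma$ splits $F$ into $e-m$ paths and some cycles. Call an edge cycle *antipodal* if its edges join opposite vertices of an even cycle of $\sigma$. There are at most $2^v$ choices for the antipodal cycles. Let $c'$ be the number of other edge cycles. Each path or cycle is determined by a first edge and a length. By (6), there are at most $C^vv^{e-m+c'}$ choices of $F$.

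*Comparing $c'$ with $c$.* Put $w_u=1/\ell$ if $u$ lies on a cycle of length $\ell$, and $w_u=0$ otherwise. A non-antipodal edge cycle is at least as long as the vertex cycle of either endpoint. Hence, by (7),
$$c'\le\sum_{uu'\in F}\min(w_u,w_{u'})=\int_0^1\big|F[\{w>y\}]\big|\,dy\le\beta\sum_uw_u=\beta c.$$
A non-antipodal cycle of length one joins two fixed points, so also $c'\le m/2+\beta v_1$. Therefore
$$c'-c\le(1-1/\beta)c'\le(\beta-1)x/2+\beta v_1.$$

Multiply the probability by the two counts. Since $v\le T\le\sqrt N$, replacing $j$ by $x$ can only increase the product. The expected number of configurations with the given parameters is thus at most
$$C^v\Big[\frac Nv(vQ)^\beta\Big]^{v-x/2}v^{\beta v_1}.$$
By (4), the bracket is at most $n^{-c_0}$ for a constant $c_0>0$. Also $v-x/2\ge v/2$. For a small enough $\eta$ and $v_1<\eta v$, the bound is at most $(Cn^{-c_0/4})^v$. Summing over the $O(v^5)$ parameter values and then over $v$ gives $o(1)$. ∎

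*Proof of Lemma 6.* By monotonicity we may take $(A',B')=(A,B)$ and $\mathcal L\supset\pi$. Then $|\mathcal L|=O(k)$, and $\mathcal L$ is determined by its $j$ false pairs. Fix $\mathcal L$ and $\nu\ne\emptyset$.

A violation gives more than $h(2|\nu|+j)/4$ links $(z,z')\in\nu\times\mathcal L$ such that, for each $z$, the pairs $z'$ form a matching. Each edge of $A$ or $B$ is used by at most two of these links.

Since $z$ is false, a link uses two edges of the same block only if $z=(u,\pi u')$ and $z'=(u',\pi u)$. Discard these links, of which there are at most $|\nu|$. Each remaining link uses two blocks, and shares a block with at most six other links. We can therefore select $y=\lceil h(|\nu|+j)/30\rceil$ links that use disjoint blocks.

The probability that such a selection exists is at most
$$\binom{|\nu||\mathcal L|}{y}Q^y\le(CkQ/h)^y\le2^{-y}.$$
There are at most $N^{|\nu|+j}$ choices of $(\nu,\mathcal L)$ with given sizes. Since $h=n^{\Omega(1)}$, a union bound completes the proof. ∎

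*Proof of Theorem 3.* There are at most $n+1$ passes, each taking time $(2N)^{T+O(1)}$. This gives the time bound.

Assume the conclusions of both lemmas. We show inductively that $\hat\pi\subset\pi$. Lemma 6 with $j=0$ shows that Step 1 adds only true pairs. After that step, put $U=\pi\setminus\hat\pi$. By Lemma 5, the list in Step 2 has at most $|U|/\eta$ members.

Consider a round of Step 3 that replaces $\mathcal L$, with $j$ false pairs, by $\mathcal L'$, with false part $\nu$. Then
$$h|\nu|\le\sum_{z\in\nu}\deg_{\mathcal L}(z)\le\frac h4(2|\nu|+j).$$
So $|\nu|\le j/2$, and $\nu$ has total weight at most $hj/2$. No false pair survives all the rounds, which proves part i.

For part ii, suppose that $U\ne\emptyset$. We must show that Step 3 ends with a nonempty list.

The second relation in (4) says that $T\ge n^{\Omega(1)}kd^{-\lambda_1/(\lambda_1-1)}$. Consider a set of $m\le2k$ true pairs whose link graph has average degree at least $d/10$. Proposition 4, with $s=2\lambda_1$ and $x=\min(d/10,m^{(s-2)/s})$, shows that this set contains a witness.

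Since Step 1 has stopped, each pair in $U$ has at least $d/2-h\ge d/3$ links within $U$. So $U$ spans at least $d|U|/6$ links. After Step 2, the set $U\setminus\mathcal L$ contains no witness, and hence spans at most $d|U|/20$ links. Let $\mathrm{vol}(\mathcal L)$ be the number of ordered links from $\mathcal L\cap U$ to $U$. At the start of Step 3 we then have $\mathrm{vol}(\mathcal L)\ge d|U|/10$.

In each round, $\{z\in U:\deg_{\mathcal L}(z)\ge h\}$ is a feasible matching. By optimality, its members omitted from $\mathcal L'$ have total weight at most that of $\nu$. Hence
$$\sum_{z\in U\setminus\mathcal L'}\deg_{\mathcal L}(z)\le hj/2+h|U|=O(h|U|).$$
The left side bounds the number of links from $\mathcal L\cap U$ to $U\setminus\mathcal L'$. Every other link counted by $\mathrm{vol}(\mathcal L)$ ends in $\mathcal L'\cap U$, and its reversal is counted by $\mathrm{vol}(\mathcal L')$.

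The total loss of volume in Step 3 is therefore $O(h|U|\log n)=o(d|U|)$, so the final list is nonempty. Thus the algorithm stops only when $\hat\pi=\pi$. ∎

### A.2 Proof of Theorem 7

The pairs linked to a set with indicator matrix $X$ are the nonzero entries of $AXB$. So the algorithm needs only a constant number of matrix products.

*True pairs are accepted.* W.h.p., each color is carried by both vertices of $kn^{o(1)}$ true pairs. Condition on such a coloring. Fix a true pair $z$ and a branch $a$ used by neither of its vertices.

Set $Z_0=\{z\}$. Let $Z_i$ consist of the true pairs of color $(a,i)$ that are linked to at least $r_i$ seeds and to a member of $Z_{i-1}$. Put
$$y_i=(tq)^{\lfloor ri\rfloor-ri}\in[1,1/q].$$
Condition on $Z_0,\dots,Z_{i-1}$, and suppose that $|Z_{i-1}|\ge y_{i-1}$. The true pairs of color $(a,i)$ join $Z_i$ independently, each with probability at least $n^{-o(1)}(tq)^{r_i}qy_{i-1}$. By (5), the conditional mean of $|Z_i|$ is at least
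$$n^{-o(1)}d(tq)^{r_i}y_{i-1}=n^{-o(1)}d(tq)^ry_i=n^{\delta-o(1)}y_i.$$
So $|Z_i|\ge y_i$, except with probability $\exp(-n^{\delta-o(1)})$. A union bound shows that w.h.p. $Z_L\neq\emptyset$ for all $z$ and $a$. Then every true pair is accepted.

*False pairs are rejected.* If a false pair $(u,v)$ is accepted, it starts $m=M-2$ paths of $L$ further pairs each, which we call *spines*. The $i$th pair of each spine is linked to $r_i$ distinct seeds. The coloring ensures that the root $(u,v)$ and the spine pairs form a matching. The structure thus uses $mL(1+r)$ distinct edges in each graph.

Let $J$ be the set of spine positions whose first coordinate $w$ lies in $K$ and has $\pi w$ among the second coordinates of the structure. At most one such position has $\pi w=v$. For given $J$, the number of structures is therefore at most
$$n^{1+o(1)}N^{mL}(k/N)^{|J|}t^{mrL}.$$

We next count the $A$-edges $f$ of the structure for which $\pi f$ is also used. At most two of them meet $u$. Indeed $\pi u$, if defined, differs from $v$, and a spine vertex has at most two non-seed neighbors in the structure. All other such edges have their non-seed endpoints in $J$. Let $e(J)$ count the spine edges within $J$ together with the seed edges at $J$. The structure is then present with probability at most
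$$n^{o(1)}Q^{mL(1+r)}(q/Q)^{e(J)+2}.$$

Use $q/Q\le n$, $N/k=(q/Q)^{\lambda+o(1)}$ and (5). If $J_a$ is the part of $J$ on spine $a$, the expected number of structures is at most
$$n^{3+o(1)}\prod_a\Big[n^{\delta L}(q/Q)^{e(J_a)-\lambda|J_a|-(r+1-\lambda)L}\Big].\tag{8}$$

A maximal interval of $J_a$ with $\ell$ positions has $\ell-1$ spine edges. It has at most $r\ell+1-1/L$ seed edges, because $rL$ is an integer. It therefore contributes at most $(r+1-\lambda)\ell-1/L$ to $e(J_a)-\lambda|J_a|$.

So the exponent of $q/Q$ in (8) is at most $-1/L$ if $J_a\ne\emptyset$, and equals $-(r+1-\lambda)L$ otherwise. By (5), each bracket is at most $n^{-c}$, and (8) is at most $n^{-3+o(1)}$. Sum over the $O(1)$ choices of $J$ and the at most $n^2$ false pairs. ∎

### A.3 Proof of Theorem 9

Let $a_f$ and $b_f$ be the standardized edge indicators of $A$ and $B$. The products $a^Fb^{F'}$ are orthonormal under $\mathbb E_0$.

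*A latent graph.* Define $q'$ by
$$\frac{q'}{1-q'}=\frac{q-Q}{(1-p_1)(1-p_2)}.$$
Then $q'\sim q$ and $q'\le\min(p_1,p_2)$. Draw $W\sim G(k,q')$, and place a copy of it in each $V_i$ by independent uniform injections $\iota_i$. Inside the image of $\iota_i$, add each further edge with probability $(p_i-q')/(1-q')$. Include all other edges with probability $p_i$. Corresponding edges then have covariance $q-Q$, so this generates the model of the theorem.

Given $W$, the two graphs are independent. If $w_f$ are the standardized edges of $W$, then $\mathbb E[a_{\iota_1f}\mid W,\iota_1]=\varrho_1w_f$, and likewise for $B$. Here $\varrho_i\in(0,1]$ and $\varrho_1\varrho_2=\varrho$.

Let $\mathcal E$ be the event that every set of $v\le2D$ vertices of $W$ spans at most $\lambda v$ edges. By (6) and (3),
$$\mathbb P(\mathcal E^c)\le\sum_{v=1}^{2D}\binom kv\,\mathrm e^v(vq')^{\lambda v}\le\sum_{v\ge1}(C\psi(2D))^v=n^{-\Omega(1)}.$$

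*Norms.* On the span of the $a^F$ with $1\le|F|\le D$, define the operator
$$\mathsf M_1g=\mathbf 1_{\mathcal E}\,\mathbb E[g(A)\mid W],$$
with values in $L^2(W)$. Define $\mathsf M_2$ similarly. If $F$ covers $v(F)$ vertices, call $\min(|F|,\lfloor\lambda v(F)\rfloor)$ its *level*. Jensen's inequality over $\iota_1$ gives
$$\Big\|\mathsf M_1\sum_Fc_Fa^F\Big\|^2\le\sum_Fc_F^2\,\varrho_1^{2|F|}(k/n_1)^{v(F)}.$$
So on the span of levels at least $x$, the operator $\mathsf M_i$ has norm at most $\beta_i^x$, where $\beta_i=\varrho_i(k/n_i)^{1/(2\lambda)}$.

*Ranks.* We claim that on the span of level exactly $x$, the operator $\mathsf M_i$ has rank at most $(CD^{1-1/\lambda})^x$.

The function $\mathbb E[a^F\mid W]$ is a multiple of the sum of $w^{F'}$ over all copies $F'$ of $F$ on $[k]$. It is thus a linear combination of the counts in $W$ of subgraphs of $F$ without isolated vertices. On $\mathcal E$, such a count vanishes unless each component of the subgraph has at most $\lambda$ times as many edges as vertices. In that case the subgraph has at most $x$ edges.

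Now count the possible components with $v$ vertices and $e\le\lambda v$ edges. Choosing an unlabeled spanning tree and then the remaining edges gives at most
$$4^v\binom{v^2}{e-v+1}\le C^ev^{e-v}\le(CD^{1-1/\lambda})^e$$
isomorphism classes. Summing over the component sizes proves the claim.

*Conclusion.* Split the matrix $\mathsf M_1^*\mathsf M_2$ according to the smaller of the row and column levels. For each value $x$ this gives two submatrices. Each has rank at most $(CD^{1-1/\lambda})^x$ and operator norm at most $(\beta_1\beta_2)^x$. By (3),
$$\big(\beta_1^2\beta_2^2D^{1-1/\lambda}\big)^\lambda=\theta\varrho^{2\lambda}D^{\lambda-1}=n^{-\Omega(1)}.$$
It follows that
$$\|\mathsf M_1^*\mathsf M_2\|_F^2\le2\sum_{x\ge1}\big(C\beta_1^2\beta_2^2D^{1-1/\lambda}\big)^x=n^{-\Omega(1)}.$$

Write $g=\mathbb E_0g+g_1(A)+g_2(B)+g_{12}$, where $g_1$ and $g_2$ are centered and $g_{12}$ contains the terms $a^Fb^{F'}$ with $F,F'\ne\emptyset$. The marginal laws of $A$ and $B$ do not depend on $\pi$. Hence
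$$\mathbb Eg-\mathbb E_0g=\mathbb Eg_{12},\qquad \mathrm{sd}(g_{12})\le\mathrm{sd}(g)+2\,\mathrm{sd}_0(g).$$
Conditional independence and Cauchy–Schwarz give
$$|\mathbb E[\mathbf 1_{\mathcal E}g_{12}]|\le\|\mathsf M_1^*\mathsf M_2\|_F\,\mathrm{sd}_0(g).$$
Finally, bounding the covariance of $\mathbf 1_{\mathcal E}$ and $g_{12}$ gives
$$\mathbb P(\mathcal E)\,|\mathbb Eg_{12}|\le|\mathbb E[\mathbf 1_{\mathcal E}g_{12}]|+\mathbb P(\mathcal E^c)^{1/2}\,\mathrm{sd}(g_{12}).$$
These inequalities prove the theorem. ∎

### A.4 Proof of Theorem 10

The hypotheses imply $\tau>0$, so $\theta\varrho^2=n^{-\Omega(1)}$. By (3), $n^\tau\varrho^2=n^{\Omega(1)}$. After decreasing $\epsilon$ if necessary, the integer $T=\lfloor n^{\tau-\epsilon/2}\rfloor$ satisfies
$$T\ge t+2D+1,\qquad T\varrho^2\ge1,\qquad Tq=o(1),\qquad\psi(T)=n^{-\Omega(1)}.$$

Fix $\pi$ with $|\pi|\le2k$. Let $E_\pi$ be the set of vertex pairs in $K\cup S$ that are not contained in $S$. For $f\in E_\pi$, put
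$$y_f=\varrho\,a_fb_{\pi f},\qquad\xi_f=\frac{y_f}{1+y_f}.$$
The likelihood ratio of $\mathbb P_\pi$ to $\mathbb P_0$ is $\prod_f(1+y_f)=\sum_{F\subset E_\pi}y^F$. Hence, for any function $g$ and any $J\subset E_\pi$,
$$\mathbb E_\pi[g\,\xi^J]=\sum_{J\subset F\subset E_\pi}\mathbb E_0[g\,y^F].\tag{9}$$
Under $\mathbb P_\pi$ the $\xi_f$ are independent and centered. If $P_{ij}$ are the four cell probabilities of a correlated block, the noise assumption gives
$$\mathbb E_\pi\xi_f^2=(q-Q)^2\sum_{i,j}P_{ij}^{-1}\le Cq.$$

For $F\subset E_\pi$, call $X\subset K$ *heavy* if every $Y\subset X$ meets at least $\lambda|Y|$ edges of $F[X\cup S]$. The union of heavy sets $X_1$ and $X_2$ is heavy: apply the definition to $Y\cap X_1$ in $X_1$ and to $Y\setminus X_1$ in $X_2$, which gives disjoint sets of edges. So there is a largest heavy set $H(F)$, and it is increasing in $F$.

For $Z\subset K$, define coefficients $m_Z$ by Möbius inversion, and then a random variable $\phi_Z^\pi$:
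$$\mathbf 1\{Z\subset H(F)\}=\sum_{J\subset F}m_Z(J),\qquad\phi_Z^\pi=\sum_{J\subset E_\pi,\ |J|\le D}m_Z(J)\,\xi^J.$$

**Lemma 12.** $\mathbb E_\pi(\phi_Z^\pi)^2\le(T/k)^{|Z|}$.

*Proof.* We have $\phi_\emptyset^\pi=1$, so let $z=|Z|\ge1$. Möbius inversion gives $|m_Z(J)|\le2^{|J|}$. By inclusion–exclusion, $m_Z$ is supported on unions of minimal edge sets $J$ with $Z\subset H(J)$.

In a minimal set, the non-seed vertices form a heavy set containing $Z$, and each component left after deleting $S$ meets $Z$. Both properties pass to unions. So a set $J$ in the support with $v=z+i$ non-seed vertices has at least $\lambda v$ edges, and has a spanning forest on those vertices rooted at $Z$.

There are at most $4^v(2k)^i$ such forests, each with $i$ edges. The remaining $x\ge\lambda v-i$ edges are chosen from at most $vT$ pairs. Orthogonality and (6) give
$$\mathbb E_\pi(\phi_Z^\pi)^2\le\sum_{i\ge0}C^{z+i}d^i(Tq)^{\lambda z+(\lambda-1)i}=\big(C(Tq)^\lambda\big)^z\sum_{i\ge0}(C\psi(T))^i.$$
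Since $(Tq)^\lambda=\psi(T)\,T/k$ and $\psi(T)\to0$, the lemma follows. ∎

A *cluster at $u$* consists of a set $V\subset K$ containing $u$ and a set $\Gamma\subset E_\pi$ of edges meeting $V$, such that:

- $\Gamma[V]$ is connected on $V$;
- every nonempty $Y\subset V$ meets fewer than $\lambda|Y|$ of those edges of $\Gamma$ that avoid $V\setminus Y$.

In particular $|\Gamma|<\lambda|V|$. Let $\partial\Gamma$ be the set of endpoints of $\Gamma$ outside $V\cup S$. Let $\pi-V$ be the restriction of $\pi$ to $K\setminus V$.

**Lemma 13.** *For every $u\in K$ and every polynomial $g$ of degree at most $D$,*
$$\mathbb E_\pi g=\mathbb E_\pi\big[g\,\phi^\pi_{\{u\}}\big]+\sum_{(V,\Gamma)}\mathbb E_{\pi-V}\big[g\,y^\Gamma\phi^{\pi-V}_{\partial\Gamma}\big],\tag{10}$$
*where the sum is over clusters at $u$ with $|\Gamma|\le D$.*

*Proof.* We claim that the sets $F$ with $u\notin H(F)$ correspond bijectively, via $F=\Gamma\cup F'$, to the choices of a cluster $(V,\Gamma)$ at $u$ and a set $F'\subset E_{\pi-V}$ with $\partial\Gamma\subset H(F')$.

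Given $F$, let $V$ be the component of $u$ after deleting $S\cup H(F)$. Let $\Gamma$ be the edges of $F$ that meet $V$. Then $\partial\Gamma\subset H(F)=H(F\setminus\Gamma)$. Suppose some $Y\subset V$ violates the second cluster condition, and take it minimal. Then each $Y'\subset Y$ meets at least $\lambda|Y'|$ edges of $F[H(F)\cup Y\cup S]$. So $H(F)\cup Y$ is heavy, a contradiction.

Conversely, given $(V,\Gamma)$ and $F'$, the second cluster condition prevents any heavy set of $\Gamma\cup F'$ from meeting $V$. Hence $H(\Gamma\cup F')=H(F')\supset\partial\Gamma$, and the component of $u$ is exactly $V$. This proves the claim.

Now expand $\mathbb E_\pi g=\sum_F\mathbb E_0[g\,y^F]$. Terms with $|F|>D$ vanish, so the truncations at $D$ have no effect. By (9), the terms with $u\in H(F)$ sum to the first term of (10). The bijection, and (9) applied to $\pi-V$, turn the other terms into the second. ∎

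*Proof of Theorem 10.* For random matrices write $\|G\|^2=\mathbb E\|G\|_F^2$. We bound
$$\mathbb E\langle G,\Pi\rangle=\sum_\pi\mathbb P(\pi)\sum_{(u,u')\in\pi}\mathbb E_\pi G_{uu'}.$$
By Cauchy–Schwarz and the Chernoff bound, the terms with $|\pi|>2k$ contribute $o(\|G\|)$. Apply (10) to the other terms. By Lemma 12, the first terms of (10) contribute at most $\sqrt{2T}\,\|G\|$.

In the cluster terms, rename $\pi-V$ as $\pi$, and write $\sigma$ for the removed matching. Their total is $\mathbb E\langle G,Y\rangle$, where
$$Y_{uu'}=\sum_{\sigma,\Gamma}\frac{\mathbb P(\pi\cup\sigma)}{\mathbb P(\pi)}\,\varrho^{|\Gamma|}a^\Gamma b^{(\pi\cup\sigma)\Gamma}\phi^\pi_{\partial\Gamma}.$$
Here $\sigma\ni(u,u')$ ranges over matchings between the junk vertices of $\pi$ with $|\pi|+|\sigma|\le2k$. If $V$ is the domain of $\sigma$, then $(V,\Gamma)$ ranges over clusters at $u$ for $\pi\cup\sigma$ with $|\Gamma|\le D$.

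Fix $\pi$, and put $j=|\pi|$, $v=|\sigma|$ and $\kappa=k/n_1$. The ratio of prior probabilities is
$$w_v=\Big(\frac\kappa{1-\kappa}\Big)^v\frac1{(n_2-j)_v}.$$
Under $\mathbb P_\pi$, the displayed $a$ and $b$ variables belong to edges at junk vertices. They are independent of each other and of every $\phi^\pi_Z$. So two terms of $Y_{uu'}$ are orthogonal unless they have the same $\Gamma$ and their matchings differ by an automorphism of $\Gamma$ fixing $u$ and all vertices outside $V$.

Call the class of $(u,V,\Gamma)$ under relabelings of $V$ a *shape*. A shape with $s$ such automorphisms has $(n_1-j)_v/s$ placements in $V_1$. Each placement has $(n_2-j)_v$ choices of $\sigma$, and these fall into groups of $s$ equal terms. The factors of $s$ therefore cancel in the second moment. Since $\kappa\le1/2$ and $n_1\le n_2$,
$$(n_1-j)_v\,(n_2-j)_v\,w_v^2\le(4\theta)^v.$$
Lemma 12 now yields
$$\mathbb E_\pi\|Y\|_F^2\le\sum_{\text{shapes}}(4\theta)^v\varrho^{2|\Gamma|}(T/k)^{|\partial\Gamma|}.\tag{11}$$

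Consider shapes with $|\partial\Gamma|=z$ and $|\Gamma|=v-1+x$, where $z\le x\le(\lambda-1)v+1$. To specify one, choose:

- a rooted spanning tree of $V$, in at most $4^v$ ways;
- the set $\partial\Gamma$ and one edge from each of its members to $V$, in at most $(2kv)^z/z!\le\mathrm e^{2v}k^z$ ways;
- the other $x-z$ edges, in at most $\mathrm e^vT^{x-z}$ ways.

These shapes contribute at most $C^v\theta^v\varrho^{2(v-1)}(T\varrho^2)^x$ to (11). Using $T\varrho^2\ge1$ and (3), we obtain
$$\|Y\|^2\le T\sum_{v\ge1}\big[C\theta\varrho^2(T\varrho^2)^{\lambda-1}\big]^v=o(T).$$

Altogether, $\mathbb E\langle G,\Pi\rangle\le2\sqrt T\,\|G\|$. Since $\|\Pi\|^2=k$,
$$\|G-\Pi\|^2\ge k-4\sqrt T\,\|G\|+\|G\|^2\ge k-4T\ge k-n^\tau.\qquad∎$$
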